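# Entrainment by a single forced node is PSPACE-hard to decide in weighted Kuramoto networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identical Kuramoto oscillators on undirected networks with positive integer weights, where one node receives a periodic force of frequency $\sigma$ and amplitude $F$. For any fixed $F>2\sigma$ we prove that it is PSPACE-hard to decide whether almost every initial condition synchronizes with the force. The input is the network and its coupling constant, and all the numbers involved are polynomially bounded. In the networks we construct, the force exceeds the known critical force and an entrained state exists. The hard question is whether an open set of initial conditions ignores the stimulus forever. We also show that entrainment can be preceded by a number of phase slips exponential in a power of the network size. Finally, predicting entrainment from a given initial condition is PSPACE-complete when the outcome is promised to be insensitive to small perturbations.

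## 1 Introduction

Many biological rhythms are set from outside. Heart cells follow a pacemaker, circadian clocks follow daylight, and groups of neurons lock to sensory inputs [1]. In these examples the signal reaches a small part of the system, and the connections determine whether the rest will follow.

The usual description of this process is the Kuramoto model [2] with a periodic force. Sakaguchi [3] and Childs and Strogatz [4] analysed fully connected oscillators that all receive the force. Moreira and de Aguiar [5] placed the oscillators on a network and forced only a fraction $f$ of them. They obtained a critical force proportional to $1/f$, which describes their simulations on random and scale-free graphs. On the weighted gap junction network of *C. elegans*, however, forces well above this value usually failed to synchronize the system, an effect they attributed to its modules [6, 7]. This raises the question of which property of a network determines whether a localized stimulus takes it over.

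Partial answers include optimized choices of the forced set [8] and sufficient conditions for synchronization by pinned nodes [9]. Without forcing, good expansion is known to be sufficient [10]. In the negative direction, Taylor [11] and Canale [12] proved that detecting a stable nonsynchronous equilibrium is NP-hard. Bienstock and Verma [13] proved the same for the feasibility of power flows. These hardness results concern the existence of a single configuration of phases.

In this work we show that the dynamical question is hard for PSPACE, the class of problems solvable with polynomial memory and unlimited time. This holds for identical oscillators, attractive symmetric sine coupling and one forced node, with the weights and coupling constant as input. Unless P = PSPACE, no efficiently computable combination of degrees, eigenvalues or modularity coefficients decides global entrainment. Unless NP = PSPACE, it cannot always be certified by a short, efficiently checkable proof. To our knowledge, no hardness beyond NP and its complement was known for this model.

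The proof borrows several ideas. A reversible computer that slides along a track under a weak bias goes back to Bennett [14], and mechanical linkages are known to encode PSPACE-hard motion problems [15]. The alternation between two registers is used by Branicky [16]. Generating interactions with stiff auxiliary variables parallels the perturbative gadgets of Hamiltonian complexity [17]. Šíma and Orponen [18] simulated computations in symmetric Hopfield networks, using signed and exponentially large weights. Here the energy comes from the stimulus, and we must control almost every initial condition, including those that encode no computation.

**Outline.** Section 2 describes the model and Section 3 states the results. The proofs are in Section 4, and Section 5 discusses their scope.

## 2 The partially forced Kuramoto model

We use the weighted model of [6, 7] with all natural frequencies equal to zero and one forced node $c$. In the frame rotating with the force,

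$$
\dot\phi_i=-\sigma-F\,\delta_{i,c}\sin\phi_i+\frac{\lambda}{s_i}\sum_{j=1}^N A_{ij}\sin(\phi_j-\phi_i),\qquad s_i=\sum_j A_{ij}. \tag{1}
$$

A *network* is a symmetric matrix $A$ of nonnegative integers, with zero diagonal and connected graph. We regard the phases as real numbers. A solution is *entrained* if $\phi(t)$ converges. The network is *globally entrained* if Lebesgue-almost every initial condition is entrained.

The order parameter is $re^{i\psi}=N^{-1}\sum_je^{i\phi_j}$. As in [5], $r>0.95$ with $\dot\psi=0$ describes induced synchronization, and $r>0.95$ with $\dot\psi\approx-\sigma$ describes spontaneous synchronization.

Multiplying Eq. (1) by $s_i$ and summing shows that an equilibrium requires

$$
F\ge F_c=\frac{\sigma}{s_c}\sum_i s_i. \tag{2}
$$

This is the critical force of [5] for $f=1/N$. It always satisfies $F_c\ge2\sigma$.

Eq. (1) can also be written as $s_i\dot\phi_i=-\partial_iV$, where

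$$
V=\sigma\sum_i s_i\phi_i-Fs_c\cos\phi_c-\lambda\sum_{i<j}A_{ij}\cos(\phi_i-\phi_j). \tag{3}
$$

Bounded trajectories of real analytic gradient systems converge [19]. A solution is therefore entrained exactly when it is bounded.

## 3 Results

Throughout, $\sigma>0$ is a fixed rational number.

**Theorem 1.** *Fix a compact interval $I\subset(2\sigma,\infty)$ and a language $\mathcal L$ in PSPACE. There is a polynomial-time algorithm that maps each word $w$ to a network $A$, a node $c$ and an integer $\lambda$. The weights and $\lambda$ are bounded by a polynomial in $|w|$, we have $F_c<\min I$, and the following hold for every $F\in I$.*

1. *If $w\in\mathcal L$, almost every initial condition is entrained, with $r>0.95$ in the limit.*
2. *If $w\notin\mathcal L$, there is a nonempty open set of initial conditions for which $r(t)>0.95$ for all $t\ge0$ and $\limsup_{t\to\infty}|\psi(t)/t+\sigma|\le\sigma/100$.*
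3. *In both cases a nonempty open set of initial conditions is entrained.*

*In particular, for every fixed $F>2\sigma$, deciding global entrainment is PSPACE-hard, even with the weights and $\lambda$ written in unary.*

The threshold $2\sigma$ cannot be lowered, by Eq. (2).

**Theorem 2.** *Fix $F>2\sigma$. For every $k$ there is a globally entrained network, with size, weights and $\lambda$ polynomial in $k$, in which $\psi$ makes at least $2^k$ full turns before converging, for a nonempty open set of initial conditions.*

For a prescribed initial condition we obtain a matching upper bound. A *$\kappa$-solution* is a Lipschitz curve that satisfies each equation in (1) up to an error at most $\kappa$, at almost every time.

**Theorem 3.** *Fix a rational $F>2\sigma$. Suppose we are given $A$, $c$, an integer $\lambda$, rational initial phases and a rational $\kappa>0$. We are promised that the $\kappa$-solutions from these phases are either all bounded or all unbounded. Deciding which case holds is PSPACE-complete.*

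## 4 Analytical results

We first encode $w$ in a permutation of bit strings. We then design a potential in which a rotating phase, the clock, iterates this permutation and jams when anything goes wrong. Finally we realize that potential within Eq. (1).

### 4.1 Reversible computation

A *register map* is a permutation $\Pi$ of $\{0,1\}^n$ that applies NOT, controlled-NOT or Toffoli gates to disjoint sets of bits and then reorders the bits. Two bit positions $k_1,k_2$ are marked. A state is *legal* if both marked bits are zero, and *immortal* if its whole orbit is legal. Orbits are periodic, so any other state becomes illegal infinitely often.

**Lemma 1.** *From $w$ one can compute in polynomial time a register map and a legal state $b^0$ with the following properties. If $w\in\mathcal L$, no state is immortal. If $w\notin\mathcal L$, then $b^0$ is immortal.*

*Proof.* By [20], $\mathcal L$ is decided in polynomial space by a reversible Turing machine, in which each configuration has at most one predecessor. Let $C_0$ be its initial configuration on $w$. Consider triples formed by a configuration, a counter and a direction. The counter has polynomially many bits, enough to exceed the running time. Define a partial map $S$ by

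- $(C,j,+)\mapsto(\mathrm{next}\,C,j+1,+)$ if $C$ is not halting;
- $(C,j,+)\mapsto(C,j,-)$ if $C$ is rejecting;
- $(C,j,-)\mapsto(\mathrm{previous}\,C,j-1,-)$ if $j>0$;
- $(C_0,0,-)\mapsto(C_0,0,+)$.

It is undefined in all other cases, and whenever the result does not exist or is out of range. The map $S$ is injective, and both it and its inverse are computable in polynomial time. Any infinite orbit must pass through $(C_0,0,+)$. The orbit of that point is infinite exactly when $w\notin\mathcal L$.

Extend $S$ and $S^{-1}$ by zero. Take a data register $X$ and auxiliary registers $Y,E$, and perform

$$
Y\mathrel{\oplus}=S(X),\qquad E\mathrel{\oplus}=[S(X)\text{ undefined}],\qquad X\mathrel{\oplus}=S^{-1}(Y),\qquad X\leftrightarrow Y.
$$

This takes polynomially many of our gates, with further auxiliary bits that start and end at zero [21]. Suppose all auxiliary bits start at zero. They all end at zero exactly when $S(X)$ is defined, and the data is then $S(X)$.

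Add a flag bit, and precede this circuit by three operations: test that the flag is zero, add to it modulo 2 the OR of all auxiliary bits, and test it again. The middle operation needs no further zero bits. Indeed, a NOT with $m\ge3$ controls can be made of $4(m-2)$ Toffoli gates, using $m-2$ extra bits whose arbitrary values are restored [22, Lemma 7.2]. Repetition of the resulting circuit passes all tests exactly when the flag and auxiliary bits start at zero and $X$ has an infinite orbit.

Finally, take one copy of all the bits for each gate. Let $\Pi$ apply the $j$-th gate to the $j$-th copy and shift the copies cyclically. Mark the flag in the two copies where the tests occur. The content of each copy then runs through the circuit repeatedly. For $b^0$, place in copy $j$ the result of the first $j-1$ gates on the data $(C_0,0,+)$, with all other input bits zero. ∎

### 4.2 The clock

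**Tracks.** Choose smooth functions $\rho,a,g$ with values in $[0,1]$ as follows:

- $\rho(x)=0$ for $x\le1/4$, and $\rho(x)=1$ for $x\ge3/4$;
- $a$ is a function of $\cos\tau$, equal to $0$ for $\cos\tau\ge1/2$ and to $1$ for $\cos\tau\le-1/2$;
- $g$ is a function of $\sin^3\tau$, equal to $1$ for $\sin\tau\ge1/2$ and to $0$ for $\sin\tau\le-1/2$.

For a state $b$, put $b_j=\Pi^jb$. Its *track* is the curve $(x,y)=\Gamma_b(\tau)$ in $\mathbb R^n\times\mathbb R^n$ given by

$$
\Gamma_b(\tau)=\begin{cases}\big((1-a)b_j+ab_{j+1},\ b_j\big),&0\le\tau-2\pi j\le\pi,\\[2pt] \big(b_{j+1},\ ab_j+(1-a)b_{j+1}\big),&\pi\le\tau-2\pi j\le2\pi.\end{cases} \tag{4}
$$

Here $x$ moves only while $\sin\tau>\sqrt3/2$, and $y$ only while $\sin\tau<-\sqrt3/2$. At each $\tau$ the register at rest determines $b$, so distinct tracks are at distance at least one in the maximum norm.

Extend $\Pi^{\pm1}$ multilinearly, apply $\rho$ coordinatewise, and set

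$$
P=gP^1+(1-g)P^2,\qquad
\begin{aligned}P^1&=\big((1-a)\rho(y)+a\,\Pi\rho(y),\ \rho(y)\big),\\ P^2&=\big(\rho(x),\ (1-a)\rho(x)+a\,\Pi^{-1}\rho(x)\big).\end{aligned}
$$

By Eq. (4), $P=\Gamma_b(\tau)$ whenever $(x,y)$ is within $1/4$ of $\Gamma_b(\tau)$.

Let $\chi(x,\tau)$ be a smooth function of a real variable $x$ and of $\sin^3\tau$. We require $\chi=1$ if $\operatorname{dist}(x,\{0,1\})\le1/20$ or $\sin\tau\ge4/5$. We require $\chi=-1$ if $\operatorname{dist}(x,\{0,1\})\ge1/10$ and $\sin\tau\le3/4$.

Let $\eta$ be a small rational constant, independent of $n$. The components of $P$, together with $\chi$, come from a fixed finite list of smooth functions. Their arguments are boundedly many coordinates in $[-2,2]$ and the pair $(\cos\tau,\sin^3\tau)$. Approximate them within $\eta$ in $C^1$ by rational polynomials $\tilde P,\tilde\chi$ in the same arguments. With additional variables $u,v\in[-2,2]^n$, define

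$$
G=\Big((x,y)-\tilde P,\ \ \big(u_k^2-\tilde\chi(x_k,\tau)\big)_k,\ \ \big(v_k^2-\tilde\chi(y_k,-\tau)\big)_k\Big),\qquad H=|G|^2,
$$

where $|\cdot|$ is the Euclidean norm. We write the $4n$ coordinates of $(x,y,u,v)$ as $2\sin\xi_i$, so that $H$ is a trigonometric polynomial in $(\xi,\tau)$. In this subsection, implied constants are independent of $n$ and $\eta$.

**Lemma 2.** *Let $\eta$ be small. At any point with $H\le\eta^2$ there is a unique state $b$, called the label, such that $|(x,y)-\Gamma_b(\tau)|_\infty\le2\eta$. At such a point $\partial_\xi G$ has an inverse of norm at most one, in both the Euclidean and maximum norms.*

*Proof.* The last $2n$ components of $G$ show that all the values of $\chi$ are at least $-2\eta$. Hence $x$ is within $1/10$ of a Boolean vector if $\sin\tau\le3/4$, and so is $y$ if $\sin\tau\ge-3/4$. Also $|(x,y)-P|_\infty\le2\eta$.

If $|\sin\tau|\ge1/2$, only one term of $P$ is present, and it is a point of a track. Otherwise $a\in\{0,1\}$, and both $P^1$ and $P^2$ are Boolean points of tracks. If $g\ge1/2$, the $x$ components give

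$$
g\,|P^1_x-\rho(x)|_\infty\le1/10+2\eta<1/2.
$$

Thus $P^1_x=P^2_x$, which forces $P^1=P^2$. If $g<1/2$, use the $y$ components instead. In every case $P$ lies on a track.

Near the point considered we therefore have $P=\Gamma_b(\tau)$ and $\chi=1$, and at the point itself $u_k^2,v_k^2=1+O(\eta)$. So $\partial_\xi G$ is a diagonal matrix with entries of modulus at least $3/2$, plus a matrix with entries $O(\eta)$. The latter has boundedly many nonzero entries in each row and column. ∎

**The potential.** Put $\varepsilon=\eta^2/10$, $\delta=\varepsilon\eta/n$ and $D=\delta^2$. Define

$$
W_0=(2+\sin\tau)H,\qquad W=W_0+10\varepsilon\,(y_{k_1}^2+y_{k_2}^2)\sin\tau-2\delta\sum_i\cos\xi_i. \tag{5}
$$

The derivatives of $\cos\tau$ and $\sin^3\tau$ vanish at multiples of $2\pi$. Therefore

$$
\partial_\tau W=H+10\varepsilon\,(y_{k_1}^2+y_{k_2}^2)\qquad\text{for }\tau\in2\pi\mathbb Z\text{ and all }\xi. \tag{6}
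$$

This identity will control arbitrary initial conditions, since any defect of the configuration opposes the clock once per turn.

With primes denoting derivatives in the time $T=\sigma t$, we study

$$
D\xi_i'=-\partial_iW+e_i(T),\qquad \varepsilon\tau'=\varepsilon-\partial_\tau W+e_0(T), \tag{7}
$$

where the errors are arbitrary subject to $|e_i|,|e_0|\le\delta$. Let $\mathcal O_b$ be the set of points with $W_0<10^4\varepsilon^2$, $0<\tau<1$ and label $b$.

**Lemma 3.** *For $\eta$ small enough, each $\mathcal O_b$ is open and nonempty, and solutions of Eq. (7) have the following properties.*

(a) *The phases $\xi_i$ are bounded.*

(b) *For $10^4\varepsilon^2\le h\le\eta^2$, the set $\{W_0\le h\}$ is forward invariant, and the label is constant along solutions in it.*

(c) *If $\tau$ is unbounded above, the solution eventually lies in $\{W_0\le\eta^2\}$ with an immortal label.*

(d) *Suppose the solution starts in $\mathcal O_b$. If $b$ is legal, $\tau$ stays positive. If $b$ is immortal, $\limsup|\tau(T)/T-1|\le1/100$.*

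*Proof.* For fixed $\tau$, the map $\tilde P$ is a contraction of the cube of radius $2\eta$ about $\Gamma_b(\tau)$. Its fixed point, with $u_k,v_k$ the square roots of the corresponding values of $\tilde\chi$, is a zero of $G$. So $\mathcal O_b$ is nonempty. It is open because the tracks are separated.

(a) Where $\cos\xi_i=0$, only the last term of Eq. (5) contributes to $\partial_iW$. Thus $\xi_i'<0$ at $\pi/2+2\pi\mathbb Z$, and $\xi_i'>0$ at $-\pi/2+2\pi\mathbb Z$.

(b) Lemma 2 gives $|\nabla_\xi W_0|^2\ge4W_0$ when $W_0\le\eta^2$. Write the right side of Eq. (7) as $-\nabla W_0+\mathbf f$. Then $|\mathbf f|\le150\varepsilon$. Since $D\le\varepsilon$,

$$
W_0'\le\frac{|\mathbf f_\xi|^2-|\nabla_\xi W_0|^2}{2D}+\frac{\mathbf f_\tau^2}{4\varepsilon}\le\frac{|\mathbf f|^2-4W_0}{2D}.
$$

This is negative at $W_0=h$. The label is constant by continuity.

(c) When $\tau$ first reaches a new value $2\pi j$ from below, Eqs. (6) and (7) force

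$$
H+10\varepsilon\,(y_{k_1}^2+y_{k_2}^2)\le2\varepsilon.
$$

Then $W_0\le4\varepsilon<\eta^2$, so from the first such time the solution has a fixed label $b$. At every such time we also have $y_{k_1}^2,y_{k_2}^2\le1/5$, so $b_j$ is legal. This holds for all large $j$, and hence $b$ is immortal.

(d) If $b$ is legal and $\tau=0$, then $\varepsilon\tau'\ge\varepsilon-10^4\varepsilon^2-80\varepsilon\eta^2-\delta>0$. So $\tau$ stays positive.

Now suppose that $\tau\in[2\pi j,2\pi(j+1)]$ and that $b_j,b_{j+1}$ are legal. Then $|y_{k_1}|,|y_{k_2}|\le2\eta$. Let $\mathbf p=-(\partial_\xi G)^{-1}\partial_\tau G$, for which $|\mathbf p|_\infty=O(1)$. The derivative of $G$ along $(\mathbf p,1)$ is zero. That of $W$ is therefore

$$
H\cos\tau+O(\varepsilon\eta)+O(n\delta)=O(\varepsilon\eta).
$$

Taking the scalar product of Eq. (7) with $(\mathbf p,1)$ gives

$$
\varepsilon\tau'+\mathbf p\cdot D\xi'=\varepsilon+O(\varepsilon\eta). \tag{8}
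$$

For immortal $b$ this holds at all times. Eq. (7) also gives

$$
W'\le\frac{4n\delta^2-|D\xi'|^2}{2D}+\varepsilon.
$$

Since $W$ is bounded, the upper time average of $|D\xi'|^2$ is at most $6n\delta^2$. By Cauchy–Schwarz, that of $|\mathbf p\cdot D\xi'|$ is $O(n\delta)=O(\varepsilon\eta)$. Averaging Eq. (8) completes the proof. ∎

We now fix $\eta$ so that Lemmas 2 and 3 hold and the right side of Eq. (8) is at least $\varepsilon/2$.

### 4.3 Effective interactions

A *circuit* has terminal phases $z$, hidden phases $h$, and energy

$$
U=-\sum_{i<j}J_{ij}\cos(\vartheta_i-\vartheta_j)-\sum_j\operatorname{Re}\big(B_je^{-i\vartheta_j}\big),\qquad\vartheta=(z,h).
$$

The links satisfy $J_{ij}\ge0$ and the fields $B_j$ are complex. At every hidden node we require $B_j\ne0$ and

$$
|B_j|\ge100\sum_iJ_{ij}. \tag{9}
$$

For fixed $z$, a minimizer has each $h_j$ within $\arcsin(1/100)$ of $\arg B_j$. On the box $|h_j-\arg B_j|\le1/10$, the Hessian in $h$ has positive, strictly dominant diagonal. So the minimizer $h^*(z)$ is unique, smooth and 1-Lipschitz in the maximum norm. Write $U_*(z)=U(z,h^*(z))$.

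In this subsection, coefficients are algebraic numbers and the angles $\alpha,\gamma$ are rational multiples of $\pi$. Call a trigonometric polynomial $\Psi(z)$ *buildable* if there is a fixed graph, with links and fields that are polynomials in a parameter $K$, which is a circuit for large $K$ and satisfies

$$
\sup_z|\nabla U_*-\nabla\Psi|=O(1/K).
$$

Buildable functions are closed under sums, positive multiples and identification of terminals. Replacing $K$ by a power of $K$ gives any polynomial accuracy. In particular, a term $K^j\Psi$ can be cancelled to any such accuracy when $-\Psi$ is buildable.

**Lemma 4.** *Every real trigonometric polynomial with algebraic coefficients is buildable.*

*Proof.* **One variable.** Fields give degree one. For $k\ge2$, take one hidden node with field $K^ke^{i\gamma}$ and a link of weight $K^{k-1}$ to the terminal. Then

$$
U_*=-K^k\big|1+e^{i(z-\gamma)}/K\big|=\sum_{j\ge0}K^{k-j}f_j(z-\gamma).
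$$

For $j\ge1$, $f_j(\theta)$ has degree $j$ and leading term $-2\binom{1/2}{j}\cos j\theta$. By induction we can cancel the terms with $j<k$, which builds $f_k(z-\gamma)$. Varying $\gamma$ and cancelling lower degrees builds $\pm\cos kz$ and $\pm\sin kz$.

**Substitution.** Let $d\in\{1,2\}$, and suppose that all polynomials in $d$ variables are buildable. Put

$$
Z=e^{i\gamma}+K^{-1}(e^{iz_1}+\dots+e^{iz_d}),\qquad\beta=\arg Z.
$$

For a buildable $\Psi(h,z')$, expand $\Psi(\beta,z')=\sum_jK^{-j}\Psi_j(z,z')$. We claim that $\Psi_k$ is buildable if $-\Psi_0,\dots,-\Psi_{k-1}$ are.

Take a circuit for $\Psi$ with error $O(K^{-k-1})$. Make its terminal $h$ hidden by adding the field $Le^{i\gamma}$ and links of weight $L/K$ to $z_1,\dots,z_d$. Here $L\ge K^{k+1}$ is a power of $K$ large enough for Eq. (9). The added energy is $-L|Z|\cos(h-\beta)$. At the minimum,

$$
L|Z|\sin(h-\beta)=-\partial_hU_*=O(1),
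$$

so $h=\beta+O(1/L)$. The gradient of the new effective potential in $z$ is

$$
-L\cos(h-\beta)\nabla|Z|+\partial_hU_*\,\nabla\beta,
$$

and its gradient in $z'$ is $\nabla_{z'}U_*$. These agree with the gradient of $-L|Z|+\Psi(\beta,z')$ up to $O(K^{-k-1})$. The Taylor coefficients of $|Z|$ in $1/K$ are trigonometric polynomials in $d$ variables. Cancelling finitely many of them removes $-L|Z|$ to the same accuracy. Cancel also the terms $\Psi_j$ with $j<k$, and multiply by $K^k$. This proves the claim.

**Two rules.** Let $\pm Q(z')$ be buildable, and apply the claim with $d=1$.

First, suppose $\Psi=\sin(h-\alpha)Q$ is buildable. Then so is

$$
\Psi_1=\cos(\gamma-\alpha)\sin(z_1-\gamma)\,Q.
$$

By steps smaller than $\pi/2$ we can thus replace $\alpha$ by any other angle, including $\alpha+\pi$, which reverses the sign. We call this *rotation*.

Second, suppose $\pm Q\sin h$ and $\pm Q\cos h$ are buildable, and take $\Psi=\pm Q\sin(h-\gamma)$. With $\theta=z_1-\gamma$ and $\mathsf P_j$ the Legendre polynomials,

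$$
\sin(\beta-\gamma)=\frac{K^{-1}\sin\theta}{|1+e^{i\theta}/K|}=\sum_{j\ge1}K^{-j}\sin\theta\;\mathsf P_{j-1}(-\cos\theta).
$$

The $j$-th coefficient has degree exactly $j$. Induction on $j$, with $\gamma$ varying, builds $p(z_1)Q$ for every trigonometric polynomial $p$.

**Several variables.** A single link builds $\Psi=-\cos(h-z_2)$. For $d=1$ and $\gamma=0$ it has $\Psi_1=-\sin z_1\sin z_2$. Applying the two rules to each variable builds all polynomials in two variables. Substitution with $d=2$ is now available.

Suppose that all products of at most $k$ sines and cosines of distinct variables are buildable with both signs. Let $Q$ be a product of $k-1$ of them. For $\Psi=\pm(1-\cos h)Q$ and $\gamma=0$, we have $\Psi_0=\Psi_1=0$ and

$$
\Psi_2=\pm\tfrac12(\sin z_1+\dots+\sin z_d)^2\,Q.
$$

Combining $d=2$ with $d=1$ builds $\pm Q\sin z_1\sin z_2$. Rotation then gives all products with $k+1$ factors. Identifying terminals gives all monomials. ∎

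Apart from its last term, which consists of fields, $W$ is a sum of $O(n)$ polynomials from a fixed finite list. Take $K$ to be a large multiple of $n/\delta$. We obtain a circuit with terminals $(\xi,-\tau)$ and $O(n)$ nodes such that

$$
|\nabla U_*-\nabla W|_\infty\le\delta/2. \tag{10}
$$

Its links and fields are polynomially bounded in $n$ and can be approximated in polynomial time.

### 4.4 The network

Let $R$ be a sufficiently large integer, polynomial in $n$ and divisible by the denominator of $\sigma$. We take it larger than $1/D$, the sum of all links and field moduli, every $1/|B_j|$ at a hidden node, and the final number of nodes. Implied constants may now depend on $\sigma$, $I$ and $\eta$. Put

$$
\nu=R^{-1000},\qquad\lambda=\sigma/\nu,
$$

$$
(\theta_0,\theta_1,\theta_2,\theta_3)=(R^{-135},R^{-45},R^{-15},R^{-5}),\qquad(\Lambda_1,\Lambda_2,\Lambda_3)=(R^{196},R^{61},R^{16}).
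$$

We add three kinds of nodes to the circuit.

**Anchors.** Four nodes $a_0,\dots,a_3$ form a path, with weight $\Lambda_l$ between $a_{l-1}$ and $a_l$. The forced node is $c=a_0$. Using positive and negative parts, write each field as $B_j=\sum_{l=0}^3(-i)^lB_j^{(l)}$ with $B_j^{(l)}\ge0$. Replace it by links of weight $B_j^{(l)}$ to $a_l$. Round these weights and those of the circuit links up to positive multiples of $R^{-10}$.

**Ballasts.** Each anchor and each terminal $i$ receives a pendant node $i'$, attached with weight $M_i=\lceil D_i/2\nu\rceil$. The *drag* $D_i$ is

- $\Lambda_1/\theta_0$ for $a_0$;
- $(1-\theta_l^2)\Lambda_l$ for $a_l$, $l\ge1$;
- $\varepsilon$ for the clock;
- $D$ for the other terminals.

**Leaves.** We attach to the clock one hundred times as many leaves as there are other nodes, each with weight $R^{-10}$.

Multiplying all weights by $R^{10}$ makes them polynomially bounded integers and does not change Eq. (1). We keep the unscaled weights in the calculations. The graph is connected. The ballast of $a_0$ dominates the total weight, so $F_c\to2\sigma$ as $R\to\infty$.

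Measuring time in units of $1/\lambda$, Eq. (1) becomes

$$
s_i\dot\phi_i=-\nu s_i-\nu\frac F\sigma s_i\,\delta_{i,c}\sin\phi_i+\sum_jA_{ij}\sin(\phi_j-\phi_i). \tag{11}
$$

Dots refer to this time in the next two lemmas, and $T$ equals $\nu$ times it.

**Lemma 5.** *For each solution there are a time and a constant $\alpha$ such that, after that time and with phases measured from $\alpha$, the following hold.*

(a) *Anchor $a_l$ stays within $O(\theta_l)$ of $-l\pi/2$, modulo $2\pi$.*

(b) *Each ballast and leaf stays within $O(\nu R^2)$ of its neighbor or of the opposite phase. Each hidden node stays within $0.04$ of $\arg B_j$ or of the opposite phase. Nodes in the second case are called flipped.*

(c) *If no node is flipped, the terminal phases are within $O(\nu R^2)$ of a pair $(\xi,-\tau)$ solving Eq. (7).*

*For every $b$ there is a nonempty open set of initial conditions for which all this holds from time zero, no node is flipped, and $(\xi,\tau)$ starts in $\mathcal O_b$. These statements remain true with errors of size $\nu^2$ in each $\dot\phi_i$.*

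*Proof.* We use the following scalar fact. Suppose $\dot\Delta=-k(t)\sin\Delta+e(t)$, with $k\ge1/2$ and $|e|\le e_*\le1/50$. Then $|\Delta|\le3e_*$ is forward invariant, and $\Delta$ eventually stays within $3e_*$ of a fixed multiple of $\pi$. Indeed, $\cos\Delta$ increases at a positive rate outside these intervals.

**Ballasts.** Let $\mathcal T_i$ be the torque on a ballasted node from the stimulus and from its links other than the ballast. The difference $\Delta_i=\phi_{i'}-\phi_i$ satisfies

$$
\dot\Delta_i=-(1+M_i/s_i)\sin\Delta_i-\mathcal T_i/s_i,\qquad\mathcal T_i/s_i=O(\nu R^2).
$$

So eventually $\Delta_i=\Delta_i^*+O(\nu R^2)$, with $\Delta_i^*\in\pi\mathbb Z$. The clock then has speed $O(\nu R^2)$, and the scalar fact applies to its leaves.

Put $m_i=s_i+M_i$ and $\bar\phi_i=\phi_i+(M_i/m_i)(\Delta_i-\Delta_i^*)$. Adding the equations of $i$ and $i'$ gives exactly

$$
\nu m_i\,(\bar\phi_i'+1)=\mathcal T_i. \tag{12}
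$$

Here $\bar\phi_i=\phi_i+O(\nu R^2)$ and $\nu m_i=D_i(1+O(\nu R^2))$.

**Anchors.** For $a_0$, Eq. (12) reads

$$
\bar\phi'=-1-\frac F{2\sigma}\sin\bar\phi+O(\theta_0).
$$

Since $F\in I$, the unperturbed right side has two uniformly simple zeros per period. So $\bar\phi$ eventually stays within $O(\theta_0)$ of one zero $\alpha$. We measure all phases from $\alpha$.

Assume (a) for $a_{l-1}$, and put $\Delta=\bar\phi_{a_l}+l\pi/2$. Eq. (12) gives

$$
\frac{\nu m_{a_l}}{\Lambda_l}\,\Delta'=\cos\Delta-1+\theta_l^2+O(\theta_l^3).
$$

The right side is positive at $\Delta=0$. It is uniformly negative at distance at least $2\theta_l$ from $2\pi\mathbb Z$. Hence $[0,2\theta_l]$ is forward invariant, and every solution eventually stays within $2\theta_l$ of a fixed multiple of $2\pi$. This proves (a). The link is so close to its locking threshold that its stable and unstable positions both give the required lag.

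**Hidden nodes.** The anchors now supply the intended fields, so

$$
s_j\dot h_j=-\partial_jU(\bar\phi,h)+O(R^{-5}s_j),\qquad |B_j|\le s_j\le\tfrac32|B_j|.
$$

By Eq. (9), the scalar fact applies to $h_j-\arg B_j$ with $e_*=0.011$. This proves (b).

Suppose that no node is flipped, and let $E=|h-h^*(\bar\phi)|_\infty$. At a coordinate attaining this maximum, diagonal dominance gives $\dot E\le-E/2+O(R^{-5})$. The error includes the speed of $h^*(\bar\phi)$, which is $O(\nu R^2)$. Eventually, therefore, $E=O(R^{-5})$.

The torque on a terminal is then $\mathcal T_i=-\partial_iU_*(\bar\phi)+O(R^{-4})$. Insert this and Eq. (10) in Eq. (12), and let $(\xi,-\tau)$ be the terminal values of $\bar\phi$. We obtain Eq. (7) with errors at most $\delta/2+D+O(R^{-4})\le\delta$.

Each estimate came with a range about the stable position that is forward invariant as long as the earlier estimates hold. Starting in the interiors of these ranges, with $(\xi,\tau)\in\mathcal O_b$, gives the required open set. An error $\nu^2$ in $\dot\phi_i$ changes $\bar\phi_i'$ by at most $\nu$ and is absorbed in all the estimates. ∎

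**Lemma 6.** *The initial conditions of Eq. (1) that end with a flipped node form a null set.*

*Proof.* Fix $\alpha$, a nonempty set of flipped nodes, and the multiples of $2\pi$ in Lemma 5(a, b). There are countably many choices. Each defines a convex set $\mathcal K\subset\mathbb R^N$.

The Jacobian of the vector field is self-adjoint for the norm $\|\zeta\|^2=\sum_is_i\zeta_i^2$. Its quadratic form is

$$
-\sum_{i<j}A_{ij}\cos(\phi_i-\phi_j)(\zeta_i-\zeta_j)^2+O(\nu)\|\zeta\|^2.
$$

On $\mathcal K$ this differs by at most $\|\zeta\|^2/10$ from

$$
\sum_{\text{hidden}}\pm|B_j|\zeta_j^2+\sum_{\text{leaves}}\pm s_j\zeta_j^2+\sum_{\text{ballasts}}\pm M_i(\zeta_{i'}-\zeta_i)^2, \tag{13}
$$

with plus signs at the flipped nodes. To see this, use $(\zeta_i-\zeta_j)^2\le2\zeta_i^2+2\zeta_j^2$ for circuit links and links between ballasted nodes, together with Eq. (9). For a link from a hidden node $j$ to an anchor $i$, or from a leaf $j$ to the clock $i$, use

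$$
|(\zeta_j-\zeta_i)^2-\zeta_j^2|\le\zeta_j^2/100+101\zeta_i^2.
$$

The resulting terms at a ballasted node are negligible, since these links carry a fraction $O(\nu R^2)$ of its weight.

The form (13) gives a fixed orthogonal splitting $\mathbb R^N=E_+\oplus E_-$, with $E_+\ne0$. It is at least $\frac23\|\zeta\|^2$ on $E_+$ and nonpositive on $E_-$.

Let $\zeta$ be the difference of two solutions that stay in $\mathcal K$. By convexity, $\dot\zeta=\mathcal J(t)\zeta$, where $\mathcal J$ is an average of Jacobians at points of $\mathcal K$. For $q=\|\zeta_+\|^2-\|\zeta_-\|^2$, self-adjointness gives

$$
\dot q=2\langle\zeta_+,\mathcal J\zeta_+\rangle-2\langle\zeta_-,\mathcal J\zeta_-\rangle\ge\|\zeta_+\|^2-\tfrac15\|\zeta_-\|^2\ge q.
$$

Velocities are bounded, so $\zeta$ grows at most linearly. Hence $q(0)\le0$. The points whose forward orbits stay in $\mathcal K$ therefore lie on a Lipschitz graph over a subset of $E_-$, which is null. Taking preimages under the flow at integer times, and the union over $\mathcal K$, proves the lemma. ∎

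### 4.5 Induced and spontaneous synchronization

*Proof of Theorem 1.* Apply the construction to the register map of Lemma 1, and consider a solution with no flipped node. The leaves make up $100/101$ of the network and follow the clock. Once the estimates of Lemma 5 hold, we therefore have $r>0.95$, and $\psi+\tau$ stays within $0.02$ of a constant.

By Lemmas 3(a) and 5, all phases are bounded except possibly those of the clock, its ballast and its leaves. These equal $-\tau$ plus bounded terms. Thus $V$ is a negative multiple of $\tau$ plus a bounded function of time. Since $V$ is nonincreasing, $\tau$ is bounded below. The solution is consequently entrained exactly when $\tau$ is bounded above.

If $w\in\mathcal L$, no state is immortal, so Lemma 3(c) bounds $\tau$ from above. Together with Lemma 6, this proves part 1.

If $w\notin\mathcal L$, take the open set of Lemma 5 with label $b^0$. Lemma 3(d) and $T=\sigma t$ give part 2.

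For part 3, take the open set with an illegal label and apply Lemma 3(b, c). ∎

*Proof of Theorem 3.* For hardness, use the same network with $\kappa=\lambda\nu^2$. Choose a rational point in the open set of Lemma 5 with label $b^0$. Such a point is computable in polynomial time. It requires $\alpha$, the fixed point of $\tilde P$, and $h^*$, all to inverse polynomial accuracy. The last two are obtained by iterating contractions, in the case of $h^*$ by aligning each hidden node with its total local field.

If $w\in\mathcal L$, Lemmas 3 and 5 show that every $\kappa$-solution is bounded, with Lemma 3(d) supplying the lower bound on $\tau$. If $w\notin\mathcal L$, then $\tau\to\infty$ along all of them.

For membership in PSPACE we use the standard discretization of robust systems (compare [23]). Run Euler's method with step $2^{-p}$, rounding each increment to a multiple of $2\pi\,2^{-2p}$ by a rule that depends only on the phases modulo $2\pi$. For some $p$ polynomial in the input length, the resulting polygon is a $\kappa$-solution. Modulo $2\pi$ it visits at most $2^{2pN}$ vertices, so it is eventually periodic. It is bounded exactly when its displacement over one period is zero. Both the period and this displacement can be computed in polynomial space. ∎

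### 4.6 Time to equilibrium

*Proof of Theorem 2.* In the proof of Lemma 1, replace $S$ by $X\mapsto X+1$ on $k+2$ bits, undefined at overflow, and start from $X=0$. No state is immortal, so the network is globally entrained. On the other hand, $\Pi^jb^0$ is legal for $0\le j\le2^k+1$.

A solution starting in the open set with label $b^0$ converges and has $\tau>0$ throughout. At its limit all velocities vanish. Eq. (8) then excludes a limit with $0\le\tau\le2\pi(2^k+1)$. Since $\tau(0)<1$, the mean phase $\psi$ makes at least $2^k$ turns. ∎

Since $|\dot\psi|\le(\sigma+F+\lambda)/r$, these turns take a time exponential in $k$.

## 5 Conclusions

We have shown that a weighted network of identical oscillators can use one periodic stimulus to run an arbitrary polynomial-space computation, and that global entrainment can depend on its answer. In our networks a module containing 99% of the nodes stays internally synchronized, while a small circuit determines whether it follows the force. The inequality $F>F_c$ holds in both cases, and so does the existence of an entrained state. The discrepancy between the critical force and the actual response, observed in [6, 7], therefore cannot be removed for all networks by any efficient refinement of the formula, unless P = PSPACE.

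These are worst-case results. The weights are highly heterogeneous, $\lambda/\sigma$ grows with the network, and the open set in Theorem 1(2) may have very small measure. We make no claim about typical networks or about *C. elegans* itself. We do not know whether global entrainment remains PSPACE-hard for unweighted graphs or for fixed $\lambda$, nor whether it is decidable in general.
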